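\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\later}{\noindent{\it Proof}: Given in the Appendix.\medskip}

\title{The Price of Anarchy has a Sharp Resource Threshold for Congestion Games with Exponential Latency Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We study pure Nash equilibria of unsplittable congestion games with player weights at most $w$, where the social cost is the total weighted latency. Kannan, Busch and Spirakis stated that, for two families of superpolynomial latencies, the price of anarchy ($PoA$) grows without bound in the number of players while the resources stay fixed. The known exact formulas for the worst-case $PoA$ allow arbitrarily many resources, so they do not say when this happens.

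We give a sharp threshold. Let the latencies of $m\ge3$ resources be fixed multiples of a positive non-decreasing function $l$ for which $l(x+w)/l(x)$ has a limit $\sigma$. There is a constant $\rho_m$, independent of $l$ and $w$, such that the $PoA$ is bounded if $\sigma<\rho_m$, and is exponential in the number of players for suitable multiples and games if $\sigma>\rho_m$. We prove that $\rho_3=1.3247\ldots$ and $\rho_m=1+m^{-(1/2+o(1))m}$. For $\sigma=1+\delta$ with $\delta\to0^+$, the least number of identical resources that allows an unbounded $PoA$ is $(2+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$.

When the number of resources is unrestricted, we show that an arbitrary class of latencies has bounded $PoA$ exactly when it satisfies a uniform doubling condition. This extends unboundedness to every superpolynomial function. For identical resources with latency $e^{\ln^{1+\epsilon}x}$, we find the order of the worst-case $PoA$ jointly in the numbers of players and resources. These results also correct some of the earlier claims.
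\end{abstract}
\end{titlepage}

\section{Introduction}

We study congestion games in which every player selects a set of resources and places its whole weight on each of them. The latency of a resource is a non-decreasing function of the weight it carries, and a player pays the sum of the latencies of its resources. In a pure Nash equilibrium no player gains by selecting another set. The price of anarchy ($PoA$) compares the total weighted latency of the worst equilibrium with the least possible one.

Resources may be the links of a network or the machines of a cluster. In either case they change slowly, while the demand on them can grow a great deal. It is therefore natural to ask whether additional players can make a \emph{given} set of resources arbitrarily inefficient, and how many resources this takes.

Congestion games are due to Rosenthal \cite{Ros}, and the price of anarchy to Koutsoupias and Papadimitriou \cite{KP}. Bounds for polynomial latencies were found in \cite{AAE,CK} and made exact in \cite{ADGMS}. For general latencies, the smoothness method gives the exact worst case for unweighted games \cite{Rou15} and, under closure conditions on the latency class, for weighted games \cite{BGR}. Linear programs give it for a prescribed weight vector \cite{Bilo} or a prescribed number of unweighted players \cite{CPM}. None of these characterizations constrains the number of resources.

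Fixed networks under growing demand have been studied for non-atomic players in \cite{CCS,CCMS}. The $PoA$ tends to $1$ for well-behaved latencies, although two links with different, irregular latencies can make it unbounded \cite{CCS}. For atomic players of bounded weight, Wu {\it et al.} \cite{WMRX} prove convergence to $1$ under polynomial latencies. The work closest to ours is that of Kannan, Busch and Spirakis \cite{KBS}, who consider atomic players and superpolynomial latencies. We compare with it below.

\section{Contributions: Thresholds for $PoA$ Boundedness}

A \emph{latency function} is a non-decreasing map $l:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. It is \emph{superpolynomial} if no polynomial bounds it from above. Three classes are distinguished in \cite{KBS}:
\begin{itemize}
\item $\cL_1$: the functions with $\lim_{x\to\infty}l(x+i)/l(x)>1$ for all $i>0$, such as $2^x$.
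\item $\cL_2$: the multiples of $l_\epsilon(x)=e^{\ln^{1+\epsilon}x}$, $\epsilon>0$. We put $l_\epsilon=1$ on $[0,1]$.
\item $\cL_3$: the polynomially bounded functions.
\end{itemize}
The main claim of \cite{KBS} is that each function in $\cL_1\cup\cL_2$ allows an unbounded $PoA$, with the resources and latencies held fixed, and that the $PoA$ is bounded on $\cL_3$. We show that the fixed-resource question is governed by the following constants.

\begin{definition}\label{def:rho}
A \emph{move} on a finite non-empty set $U$ is a pair $(P,Q)$ of disjoint subsets of $U$. Its vector is $\one_P-\one_Q$. A \emph{contraction} is a finite list of moves, with repetitions allowed, whose vectors have a sum that is positive in every coordinate. It is \emph{$\rho$-stable} if there are prices $c_r>0$, $r\in U$, with $c(P)\le\rho\,c(Q)$ for each of its moves, where $c(P)=\sum_{r\in P}c_r$. Let $\rho_m$ be the infimum of those $\rho$ for which a $\rho$-stable contraction exists with $|U|\le m$, where $\inf\emptyset=\infty$.
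\end{definition}

A move describes a player who leaves $P$ and enters $Q$. Carrying out all moves of a contraction relieves every resource. Yet no single move is profitable if entering a resource multiplies its price by $\rho$.

Our main result locates the threshold and counts the resources needed to cross it.

\begin{result}\label{res:1}
Let the weights be at most $w$, let $l(0)>0$, and suppose that $l(x+w)/l(x)\to\sigma\in[1,\infty]$. Let $m\ge3$.
\begin{enumerate}
\item If $\sigma<\rho_m$, then for all fixed $a_1,\dots,a_m>0$ the games on $m$ resources with latencies $a_rl$ have bounded $PoA$. If $\sigma>\rho_m$, then for some fixed $a_1,\dots,a_m>0$ they include games whose $PoA$ grows exponentially with the number of players.
\item $\rho_3=1.3247\ldots$ is the real root of $\rho^3=\rho+1$, and $\rho_m=1+m^{-(1/2+o(1))m}$.
\item If $\sigma=1+\delta$, the least number of resources, all with latency $l$, that allows an unbounded $PoA$ is
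\[
(2+o(1))\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\qquad(\delta\to0^+).
\]
\end{enumerate}
\end{result}

For comparison, take the cyclic games of \cite{KBS} with one group of resources. Each player trades $\alpha$ equally loaded resources for $\gamma<\alpha$ of them. Equilibrium under heavy load requires $\alpha/\gamma\le1+\delta$, and hence more than $1/\delta$ resources. Result~\ref{res:1} replaces this by a sublogarithmic number, with the optimal leading constant.

When $\sigma=1$, the bound under heavy load does not even depend on the latency function.

\begin{result}\label{res:2}
Let $l$ be unbounded with $l(x+w)/l(x)\to1$. Every game on $m$ resources of latency $l$, with weights at most $w$ and sufficiently large total weight, has $PoA\le4m^{m/2+3}$. There is one such $l$ for which the $PoA$ reaches $m^{(1/2-o(1))m}$ at arbitrarily large total weights.
\end{result}

Finally we let the number of resources grow.

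\begin{result}\label{res:3}
With arbitrarily many resources, a latency class has bounded $PoA$ if and only if $l(2x)/l(x)$ is uniformly bounded over the class and over all $x$ that are at least some allowed weight. With at most $N$ players of weight at most $w$, and at most $m$ resources of latency $l_\epsilon$, the worst-case $PoA$ is
\[
\Theta\!\left(\frac{u^\epsilon}{\ln u}\right),\qquad u=\min\{\ln N,\ (\ln m)^{1/(1+\epsilon)}\}\to\infty .
\]
\end{result}

{\it Remark}: Result~\ref{res:3} extends unboundedness from $\cL_1\cup\cL_2$ to all superpolynomial functions. Our results also correct three statements of \cite{KBS}. First, fixed resources carrying fixed multiples of one function in $\cL_2$ have bounded $PoA$, since $\sigma=1$. Second, the rate $\Omega(\ln^\epsilon j)$ in the congestion $j$, stated in the proof of their Theorem~2, is too large by a factor $\ln\ln j$. Third, $\cL_3$ contains functions with unbounded $PoA$.

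{\it Remark}: Definition~\ref{def:rho} is a $0/1$ analogue of von Neumann's expansion model \cite{vN}. Our upper estimate of $\rho_m$ uses the ill-conditioned matrices of Alon and V\~u \cite{AV}, which build on H{\aa}stad \cite{Has}. Bounding a price of anarchy through basic solutions of a linear program appears in Lin {\it et al.} \cite{LRTW}, for the maximum latency of non-atomic flows. Staircase latencies serve as counterexamples in \cite{CCS}. Result~\ref{res:3} uses the standard tools of smoothness \cite{Rou15,BGR} and Pigou-type examples \cite{Rou03}.

\section{Game Formulation}

A game $G$ consists of:
\begin{itemize}
\item a set $R$ of $m$ resources, each with a latency function $l_r$;
\item $N$ players with weights $w_i\in(0,w]$, of total weight $T=\sum_iw_i$;
\item for each player, a non-empty family of non-empty subsets of $R$, its \emph{strategies}.
\end{itemize}
A \emph{state} $S$ assigns a strategy $S_i$ to each player. The \emph{congestion} of $r$ is $C_r(S)=\sum_{i:r\in S_i}w_i$. Player $i$ pays $\sum_{r\in S_i}l_r(C_r(S))$, and the \emph{social cost} is $SC(S)=\sum_rC_r(S)\,l_r(C_r(S))$. A state is an \emph{equilibrium} if no player can lower its payment by changing its own strategy. With $S^*$ a state of least social cost,
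\[
PoA(G)=\max\{SC(S)/SC(S^*): S\text{ is an equilibrium}\}.
\]
We consider only games that have an equilibrium. A family of games has \emph{bounded} $PoA$ if the supremum of $PoA(G)$ over the family is finite. Unused resources may always be added to a game.

\section{Preliminaries}

Given an equilibrium $S$ and an optimum $S^*$, write $x_r=C_r(S)$ and $y_r=C_r(S^*)$. The \emph{move of player $i$} is $(P_i,Q_i)=(S_i\setminus S_i^*,\,S_i^*\setminus S_i)$, with vector $v_i$. The equilibrium condition and the definition of congestion give
\begin{equation}\label{eq:move}
\sum_{r\in P_i}l_r(x_r)\le\sum_{r\in Q_i}l_r(x_r+w),\qquad \sum_iw_iv_i=x-y .
\end{equation}
A player who uses $r$ in $S^*$ has weight at most $\min\{w,y_r\}$. Adding the equilibrium conditions with multipliers $w_i$ therefore gives
\begin{equation}\label{eq:sum}
SC(S)\le\sum_r y_r\,l_r\bigl(x_r+\min\{w,y_r\}\bigr).
\end{equation}

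Put $H_m=m^{m/2+1}$. Let $\chi(k)\ge1$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $k\times k$ matrices $A$ with entries in $\{0,1\}$. We use the theorem of Alon and V\~u \cite{AV} that
\begin{equation}\label{eq:AV}
\chi(k)=k^{(1/2+o(1))k}.
\end{equation}

The next lemma bounds the number of moves needed to relieve a set of resources. The one after it shows that even trades can shift load from very expensive resources to a cheap one.

\begin{lemma}\label{lem:basic}
Let $1\le|U|\le m$. If some non-negative combination of finitely many vectors $v_j\in\{-1,0,1\}^U$ is positive in every coordinate, then there are $t_j\ge0$ with $\sum_jt_jv_j\ge\one$ and $\sum_jt_j\le H_m$.
\end{lemma}
\later

\begin{lemma}\label{lem:balanced}
For each $k\ge1$ there are a set $K\subseteq\{1,\dots,k\}$, positive prices on $K\cup\{0\}$, and a list of moves on $K\cup\{0\}$ such that:
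\begin{enumerate}
\item $c_0=1$, and $c_j=\chi(k)$ for some $j\in K$;
\item every move has $c(P)=c(Q)>0$;
\item the sum of the move vectors is at least $1$ on every element of $K$.
\end{enumerate}
\end{lemma}
\later

Together they determine the order of the threshold.

\begin{lemma}\label{lem:rho}
We have $\rho_1=\rho_2=\infty$, and $\rho_3$ is the real root of $\rho^3=\rho+1$. For $m\ge3$, the infimum $\rho_m$ is attained by a contraction all of whose sets $P,Q$ are non-empty, and
\[
1+\frac1{H_m}\ \le\ \rho_m\ \le\ 1+\frac1{\chi(m-2)} .
\]
\end{lemma}
\later

With Eq.~\ref{eq:AV}, this proves part 2 of Result~\ref{res:1}.

\section{Price of Anarchy Lower Bounds}\label{sec:LB}

Take a list of $J$ moves on $U$ with non-empty sets $P,Q$, and let $v$ be the sum of their vectors. Choose integers $q\ge1$ and $k_r\ge qJ$ for $r\in U$. We build a game on the resources $U$ in which all weights equal $w$.

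For each move $(P,Q)$ there are $q$ players with the two strategies $P$ and $Q$. In state $S$ they all choose $P$, and in state $\overline S$ they all choose $Q$. For each $r$ we add players whose only strategy is $\{r\}$, until $r$ has exactly $k_r$ users in $S$. Then $r$ has $k_r-qv_r$ users in $\overline S$, and $\max_rk_r\le N\le\sum_rk_r$. The state $S$ is an equilibrium exactly when
\begin{equation}\label{eq:stable}
\sum_{r\in P}l_r(k_rw)\le\sum_{r\in Q}l_r(k_rw+w)\qquad\text{for every move }(P,Q).
\end{equation}

Applied to an optimal contraction, this game gives exponential growth. Prices can be realized by coefficients or, at a small loss, by differences in congestion.

\begin{lemma}\label{lem:exp}
Let $m\ge3$. In each of the following cases there are games on $m$ fixed resources, with $N\to\infty$ players of weight $w$, whose $PoA$ is $e^{\Omega(N)}$.
\begin{enumerate}
\item[(a)] $l(x+w)\ge\rho_ml(x)$ for all large $x$, and the latencies are suitable fixed multiples of $l$.
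\item[(b)] $l(x+w)/l(x)\to\sigma\in(\rho_m^{\,m},\infty]$, and all latencies equal $l$.
\end{enumerate}
\end{lemma}
\later

Next we define a staircase $l_{\rm st}$ with long flat parts. Let $X_s=(s+1)!$. Put $l_{\rm st}=1$ on $[0,2]$ and, for integers $s\ge1$,
\[
l_{\rm st}(X_s+t)=s!\,(s+1)^{t/s}\quad(0\le t\le s),\qquad
l_{\rm st}=(s+1)!\ \text{ on }[X_s+s,X_{s+1}].
\]
This function is continuous and unbounded, and $l_{\rm st}(x)\le\max\{1,x\}$. The slope of $\ln l_{\rm st}$ tends to $0$, so $l_{\rm st}(x+1)/l_{\rm st}(x)\to1$. On the other hand, $l_{\rm st}(2X_s)/l_{\rm st}(X_s)=s+1$.

\begin{lemma}\label{lem:stair}
For every $m\ge2$ there are games on $m$ resources of latency $l_{\rm st}$, with $N\to\infty$ players of weight $1$, along which $\liminf PoA\ge\chi(m-1)/m$.
\end{lemma}
\later

The last lower bound lets the resources grow and applies to every latency function.

\begin{lemma}\label{lem:doubling}
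Let $v>0$ and let $b\ge1$ be an integer. Let $p$ be the largest $PoA$ of a game with at most $4b$ players, all of weight $v$, and at most $12b\,l(4bv)/l(v)$ resources, all of latency $l$. Then
\[
l(4bv)\le(5p)^{18p}\,l(bv).
\]
\end{lemma}
\later

\section{Price of Anarchy Upper Bounds}

\subsection{A Fixed Set of Resources}

Call $l_1,\dots,l_m$ \emph{comparable}, with constant $C\ge1$, if $l_r(x)\le C\,l_s(Cx)$ for all $r,s$ and all $x\ge0$. Identical latencies are comparable with $C=1$. Positive multiples of one function are comparable, and so are exponentials $a_rb_r^x$ with different bases $b_r>1$.

Any resource that the optimum does not relieve yields a lower bound on the optimal cost.

\begin{lemma}\label{lem:witness}
If the latencies are comparable with constant $C$ and $y_r\ge x_r$, then $T\,l_r(x_r)\le Cm\,SC(S^*)$.
\end{lemma}
\later

If one more player changes the latencies only slightly, such resources must carry a definite share of the total latency. This gives an explicit bound.

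\begin{lemma}\label{lem:explicit}
Let all $m$ resources have latency $l$, and let the equilibrium $S$ satisfy
\[
\sum_r\bigl(l(x_r+w)-l(x_r)\bigr)\le\frac1{2H_m}\sum_rl(x_r).
\]
Then $SC(S)\le4m^2H_m\,SC(S^*)$.
\end{lemma}
\later

\subsection{A Growing Set of Resources}

Let $X=\max_rx_r$ be the largest congestion in the equilibrium $S$. The first bound does not depend on $m$. The second applies when $X$ is large relative to $m$.

\begin{lemma}\label{lem:elastic}
Let $l$ be locally Lipschitz on $(0,\infty)$ with $xl'(x)/l(x)\le d(x)$ almost everywhere. Assume that $d\ge3$ is non-decreasing and $d(x)=O(\sqrt x)$ as $x\to\infty$. If all latencies are multiples of $l$, then
\[
SC(S)=O(D/\ln D)\cdot SC(S^*),\qquad D=d(X+w),
\]
where the constant depends only on $d$ and $w$.
\end{lemma}
\later

\begin{lemma}\label{lem:heavy}
There is $X_0=X_0(\epsilon,w)$ with the following property. If all $m$ resources have latency $l_\epsilon$, and $X\ge X_0$ and $l_\epsilon(X)\ge m^2$, then $SC(S)\le2^{3+\epsilon}SC(S^*)$.
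\end{lemma}
\later

\section{$PoA$: Threshold Characterizations}

We first show that a stable contraction can be extracted from any sequence of increasingly inefficient equilibria. The theorem contains part 1 of Result~\ref{res:1}.

\begin{theorem}\label{thm:threshold}
Let $l_1,\dots,l_m$ be comparable, with $l_r(0)>0$ and
\[
\limsup_{x\to\infty}\frac{l_r(x+w)}{l_r(x)}<\rho_m\qquad\text{for every }r.
\]
Then the games on these $m$ resources with weights at most $w$ have bounded $PoA$. Conversely, let $m\ge3$ and $l(x+w)\ge\rho_ml(x)$ for all large $x$. Then some $m$ fixed multiples of $l$ allow $PoA=e^{\Omega(N)}$ with $N\to\infty$ players of weight $w$.
\end{theorem}

\begin{proof}
The converse is Lemma~\ref{lem:exp}(a). For the first statement, choose a finite $\rho<\rho_m$ above all the upper limits. There is a constant $B$ with $l_r(x+w)\le\rho\,l_r(x)+B$ for all $r$ and all $x\ge0$.

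Suppose that $SC(S)/SC(S^*)\to\infty$ along a sequence of games and equilibria. Put $M=\max_rl_r(x_r)$. Since $SC(S)\le mTM$ and $SC(S^*)\ge T\min_rl_r(0)$, we have $M\to\infty$. There are only finitely many moves on $R$. We may therefore pass to a subsequence on which the set of the players' moves is always the same, and on which $l_r(x_r)/M\to c_r$ for every $r$. The set $U=\{r:c_r>0\}$ is non-empty. Dividing the inequality in Eq.~\ref{eq:move} by $M$ and taking limits gives
\[
c(P\cap U)\le\rho\,c(Q\cap U)\qquad\text{for each of these moves }(P,Q).
\]

Let $r\in U$. In a game with $y_r\ge x_r$, Lemma~\ref{lem:witness} gives $SC(S)/SC(S^*)\le Cm^2M/l_r(x_r)$. The right side tends to $Cm^2/c_r$, so this happens only finitely often. Hence some game of the subsequence has $x_r>y_r$ for all $r\in U$.

In that game $\sum_iw_iv_i$ is positive on $U$, by Eq.~\ref{eq:move}. It remains positive when we replace the $w_i$ by close enough positive rationals and clear denominators. The players' moves, restricted to $U$ and taken with these multiplicities, form a $\rho$-stable contraction. This contradicts $\rho<\rho_m$.
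\end{proof}

For pure exponentials the boundary case is settled as well. Given $b>1$, some $m$ fixed multiples of $b^x$ allow an unbounded $PoA$ if and only if $b^w\ge\rho_m$.

\begin{theorem}\label{thm:count}
Let $l(0)>0$ and $l(x+w)/l(x)\to1+\delta$, with $\delta>0$. Let $m^*$ be the least $m$ for which the games on $m$ resources of latency $l$, with weights at most $w$, have unbounded $PoA$. Then $m^*$ is finite and, uniformly in $l$ and $w$,
\[
m^*=(2+o(1))\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\qquad(\delta\to0^+).
\]
The same holds if all weights must equal $w$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rho} and Eq.~\ref{eq:AV} give $\rho_m^{\,m}\le\exp(m/\chi(m-2))\to1$. So $m^*$ is finite, by Lemma~\ref{lem:exp}(b). Put $L=\ln(1/\delta)$, fix $\eta\in(0,1)$, and let $\delta$ be small.

If $m\le(2-\eta)L/\ln L$, then $\ln H_m\le(1-\eta/2+o(1))L<L$. Hence $\rho_m\ge1+1/H_m>1+\delta$, and the $PoA$ is bounded by Theorem~\ref{thm:threshold}.

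If $m=\lceil(2+\eta)L/\ln L\rceil$, then Eq.~\ref{eq:AV} gives $m/\chi(m-2)=\delta^{1+\eta/2+o(1)}$. Hence $\rho_m^{\,m}<1+\delta$, and Lemma~\ref{lem:exp}(b) gives an unbounded $PoA$ with all weights equal to $w$.
\end{proof}

The next theorem is Result~\ref{res:2}.

\begin{theorem}\label{thm:universal}
Let $l$ be unbounded with $l(x+w)/l(x)\to1$. There is $T_0=T_0(l,m,w)$ such that every game on $m$ resources of latency $l$, with weights at most $w$ and $T\ge T_0$, has $PoA\le4m^{m/2+3}$. For $l(x)=l_{\rm st}(x/w)$ and each $m\ge2$, there are such games with $T\to\infty$ and
\[
\liminf PoA\ge\chi(m-1)/m=m^{(1/2+o(1))m}.
\]
\end{theorem}

\begin{proof}
There is $B$ with $l(x+w)-l(x)\le l(x)/(4H_m)+B$ for all $x\ge0$. Some resource has $x_r\ge T/m$. Thus the hypothesis of Lemma~\ref{lem:explicit} holds as soon as $l(T/m)\ge4H_mmB$, which proves the upper bound. The lower bound is Lemma~\ref{lem:stair}, with weights scaled by $w$, together with Eq.~\ref{eq:AV}.
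\end{proof}

The last two theorems make up Result~\ref{res:3}.

\begin{theorem}\label{thm:doubling}
Let $\cL$ be a non-empty class of latency functions and $W$ a non-empty set of positive weights. The games with latencies in $\cL$, weights in $W$, and any numbers of players and resources have bounded $PoA$ if and only if
\[
K=\sup\{l(2x)/l(x):\ l\in\cL,\ x\ge v\text{ for some }v\in W\}<\infty .
\]
\end{theorem}

\begin{proof}
Suppose that the $PoA$ is at most $p$. Let $l\in\cL$, $x\ge v\in W$ and $b=\lfloor x/v\rfloor$. Then $bv\le x$ and $2x\le4bv$, so Lemma~\ref{lem:doubling} gives $K\le(5p)^{18p}$.

The other direction is a routine smoothness argument. Let $K<\infty$ and $\lambda=K^{\lceil\log_2(2K+1)\rceil}$. Consider a resource with $y_r>0$, so that $y_r$ is at least some weight in $W$. If $y_r\le x_r/(2K)$, then $y_rl_r(x_r+y_r)\le y_rl_r(2x_r)\le x_rl_r(x_r)/2$. Otherwise $x_r+y_r\le(2K+1)y_r$, and $y_rl_r(x_r+y_r)\le\lambda y_rl_r(y_r)$. Eq.~\ref{eq:sum} now gives $SC(S)\le SC(S)/2+\lambda\,SC(S^*)$.
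\end{proof}

If $K<\infty$, then $l(x)=O(x^{\log_2K})$. So every superpolynomial function has unbounded $PoA$ when resources are unrestricted, whatever the weight set. So does the strictly increasing function $(1+x)\,l_{\rm st}(x)$, which lies in $\cL_3$.

\begin{theorem}\label{thm:L2}
Fix $\epsilon,w>0$, and put $u=\min\{\ln N,(\ln m)^{1/(1+\epsilon)}\}$, where $m=\infty$ is allowed. Over games with at most $N$ players of weight at most $w$, and at most $m$ resources of latency $l_\epsilon$, the supremum of the $PoA$ is $\Theta(u^\epsilon/\ln u)$ as $u\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:doubling} with $v=w$ and $b=\lfloor e^{u/2}\rfloor$. For large $u$ we have $4b\le N$ and
\[
\ln\bigl(12b\,l_\epsilon(4bw)/l_\epsilon(w)\bigr)=(1+o(1))(u/2)^{1+\epsilon}\le\ln m .
\]
So the games of that lemma are admissible. It gives $18p\ln(5p)\ge\ln^{1+\epsilon}(4bw)-\ln^{1+\epsilon}(bw)=\Omega(u^\epsilon)$, and hence $p=\Omega(u^\epsilon/\ln u)$.

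For the upper bound, Lemma~\ref{lem:heavy} lets us assume that $X<X_0$ or $l_\epsilon(X)<m^2$. Since also $X\le Nw$, we get $X+w\le e^{O(u)}$. Apply Lemma~\ref{lem:elastic} with $d(x)=3+(1+\epsilon)\ln^\epsilon(\max\{1,x\})$. Then $D=O(u^\epsilon)$, and the bound follows because $D/\ln D$ increases for $D\ge3$.
\end{proof}

\section{Conclusions}

Two different growth conditions control the price of anarchy. With unrestricted resources it is bounded exactly under a doubling condition. With $m$ fixed resources carrying multiples of one positive function whose ratio $l(x+w)/l(x)$ converges, the dividing line is exponential growth at rate $\rho_m=1+m^{-(1/2+o(1))m}$.

Several questions remain. Theorem~\ref{thm:threshold} does not decide the case in which the ratio oscillates across $\rho_m$ or tends to it from below. For identical resources we locate the critical rate only between $\rho_m$ and $\rho_m^{\,m}$, although this suffices for Theorem~\ref{thm:count}. Our lower bounds use general strategy sets, and it would be interesting to know the thresholds when strategies are paths in a network.

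\clearpage
\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $k=|U|$, and let $V$ be the matrix with columns $v_j$. The system $Vt-s=\one$, $t,s\ge0$, is feasible and has rank $k$. A basic feasible solution has at most $k$ non-zero entries. By Cramer's rule, each is a quotient of two $k\times k$ determinants with entries in $\{-1,0,1\}$. The denominator is a non-zero integer, and Hadamard's inequality bounds the absolute value of the numerator by $k^{k/2}$. Thus $\sum_jt_j\le k^{k/2+1}\le H_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
Choose a $0/1$ matrix $A$ and indices $i,j$ with $|(A^{-1})_{ji}|=\chi(k)$. Let $z$ be column $i$ of $A^{-1}$, and let $K$ be its support. Put $c_r=|z_r|$ for $r\in K$, and $c_0=1$. For each row $h$ define $v_h\in\{-1,0,1\}^{K\cup\{0\}}$ by
\[
v_h(r)=A_{hr}\operatorname{sign}(z_r)\quad(r\in K),\qquad
v_h(0)=\begin{cases}-1&h=i,\\0&h\ne i.\end{cases}
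\]
Then $\langle c,v_h\rangle=(Az)_h+v_h(0)=0$.

The columns of $A$ indexed by $K$ are independent, so the restrictions of the $v_h$ to $K$ span $\mathbb Q^K$. Hence there are integers $n_h$ with $\sum_hn_hv_h\ge1$ on $K$. For each $h$ with $n_hv_h\ne0$, list $|n_h|$ copies of the move with vector $\operatorname{sign}(n_h)v_h$. These moves have $c(P)=c(Q)$, and this value is positive because $P\cup Q\neq\emptyset$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Deleting the moves with $P=\emptyset$ from a contraction leaves a contraction. Stability then forces $Q\ne\emptyset$. So we may always assume that both sets are non-empty.

{\it Small $m$.} For every non-zero vector $u\ge0$, a contraction has a move with $u(P)>u(Q)$. With $u=\one$ this requires $|P|>|Q|\ge1$, so $\rho_1=\rho_2=\infty$.

Now take a $\rho$-stable contraction on $\{1,2,3\}$ with $c_1\le c_2\le c_3$. We use three choices of $u$.
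\begin{itemize}
\item $u=(1,1,1)$ gives a move with $|P|=2$ and $|Q|=1$. Hence $c_1+c_2\le\rho c_3$.
\item $u=(1,1,2)$ gives a move with $3\in P$ and $Q=\{1\}$ or $\{2\}$. Hence $c_3\le\rho c_2$.
\item $u=(0,1,1)$ gives a move with $Q=\{1\}$. Hence $c_2\le\rho c_1$.
\end{itemize}
Thus $\rho^{-2}+\rho^{-1}\le\rho$, so $\rho$ is at least the real root $\psi$ of $\psi^3=\psi+1$. Conversely, consider the list
\begin{equation}\label{eq:three}
3\times(\{1,2\},\{3\}),\qquad 4\times(\{3\},\{2\}),\qquad 2\times(\{2\},\{1\}).
\end{equation}
Its vectors sum to $(1,1,1)$, and it is $\psi$-stable with prices $(1,\psi,\psi^2)$.

{\it Lower bound.} Apply Lemma~\ref{lem:basic} to a $\rho$-stable contraction with moves $(P_j,Q_j)$. We obtain
\[
c(U)\le\sum_jt_j\bigl(c(P_j)-c(Q_j)\bigr)\le(\rho-1)\sum_jt_jc(Q_j).
\]
This forces $\rho>1$, and then $c(U)\le(\rho-1)H_m\,c(U)$.

{\it Upper bound.} Take the list of Lemma~\ref{lem:balanced} with $k=m-2$. Let $J$ be its length and $\chi=\chi(m-2)=c_j$. Add an element $j'$ of price $\chi$. Form a new list from two copies of the old one, $2J+1$ copies of $(\{j,0\},\{j'\})$, and $2J+2$ copies of $(\{j'\},\{j\})$. The vector sum is at least $-2J+(2J+1)=1$ on $0$, equals $1$ on $j'$, is at least $2-1=1$ on $j$, and is at least $2$ elsewhere. Every move has $c(P)\le(1+1/\chi)c(Q)$.

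{\it Attainment.} Stability depends only on the set of distinct moves, and there are finitely many such sets. So one contraction is $\rho^{(n)}$-stable for a sequence $\rho^{(n)}\to\rho_m$. Scale the corresponding price vectors to have maximum $1$, and pass to a limit $c$. Restricting all moves to the support of $c$ gives a $\rho_m$-stable contraction. Finally delete the moves with $P=\emptyset$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Take a $\rho_m$-stable contraction from Lemma~\ref{lem:rho}, with $J$ moves and prices $c$. We use the game of Section~\ref{sec:LB} with $q\to\infty$. In all cases $k_r=2qJ+O(1)$, so $N=\Theta(q)$ and $k_r-q\to\infty$. In $\overline S$, resource $r$ has at most $k_r-q$ users. Hence
\[
\frac{SC(S)}{SC(\overline S)}\ge\min_r\frac{l(k_rw)}{l((k_r-q)w)}\ge\rho_m^{\,q}
\]
for large $q$. It remains to choose the parameters so that Eq.~\ref{eq:stable} holds.

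(a) Take $l_r=c_rl$ and $k_r=2qJ$. For large $q$, Eq.~\ref{eq:stable} follows from $c(P)\le\rho_mc(Q)$.

(b) If $\sigma=\infty$, use the contraction in Eq.~\ref{eq:three} instead, with $k_r=2qJ$. Its moves have $|P|\le2|Q|$, so Eq.~\ref{eq:stable} holds for large $q$.

Let $\sigma<\infty$. The at most $m$ points $\log_\sigma c_r$, taken modulo $1$, leave a gap of length at least $1/m$ on the circle. After multiplying all prices by a common factor, we may thus write $\log_\sigma c_r=h_r+\varphi_r$, with integers $h_r\ge0$ and $0\le\varphi_r\le1-1/m$. Every move satisfies
\[
\sum_{r\in P}\sigma^{h_r}\le c(P)\le\rho_mc(Q)<\sigma^{1/m}c(Q)\le\sum_{r\in Q}\sigma^{h_r+1}.
\]
Take $k_r=2qJ+h_r$. After division by $l(2qJw)$, the two sides of Eq.~\ref{eq:stable} converge to the two ends of this strict inequality. So Eq.~\ref{eq:stable} holds for large $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
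Write $l=l_{\rm st}$. Take the $J$ moves and the prices of Lemma~\ref{lem:balanced} with $k=m-1$. Let $s$ be large, so that in particular $1/s\le c_r\le s+1$ for all $r$. Choose integers $k_r$ with
\[
l(k_r)\le s!\,c_r\le l(k_r+1).
\]
By the definition of $l$, we can take $k_r\in[X_s,X_s+s]$ if $c_r>1$, and $k_r\in[X_{s-1},X_{s-1}+s]$ if $c_r\le1$. Use the game of Section~\ref{sec:LB} with $w=1$ and $q=s$. This is allowed because $k_r\ge s!\ge sJ$ for large $s$. Eq.~\ref{eq:stable} holds because $c(P)=c(Q)$ for every move.

Consider $\overline S$. A resource with $c_r>1$ lies in $K$, so it loses at least $s$ users and is left with at most $X_s$. Any other resource has at most $X_{s-1}+s+sJ\le X_s$ users. Thus $SC(\overline S)\le mX_s\,s!$.

If $\chi(m-1)=1$, the claimed bound is trivial. Otherwise the resource $j$ of price $\chi(m-1)$ has $k_j\ge X_s$ and $l(k_j)=(1-o(1))\,l(k_j+1)$. So $SC(S)\ge(1-o(1))X_s\,s!\,\chi(m-1)$. Let $s\to\infty$.
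\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Put $n=4b$ and $f(k)=l(kv)$. We omit the common factor $v$ from social costs. Note that $p\ge1$. Both games below have at most $n$ players and at most $3nf(n)/f(1)$ resources.

{\it One step.} We claim that $f(k+1)\le5p\,f(k)$ for $1\le k<n$. We may assume that $f(k+1)\ge2f(k)$. Split five resources into sets $A,B_1,B_2$ of sizes $1,2,2$. Player $i\in\{1,2\}$ chooses between $A\cup B_{3-i}$ and $B_i$. Another $k-1$ players must use all five resources.

When both players make their first choice, each pays $f(k+1)+2f(k)$ and would pay $2f(k+1)$ after deviating. So this is an equilibrium, of cost at least $(k+1)f(k+1)$. The second choices cost at most $5kf(k)$ in total. The claim follows.

{\it Several steps.} We claim that $f(k')\le2p\,f(k)$ if $1\le k<k'\le n$ and $k'-k\le k'/(4p)$. Let each of $k'$ players choose between one common resource and a private set of $\lceil f(k')/f(1)\rceil$ resources. A private set costs between $f(k')$ and $2f(k')$, so it is an equilibrium for everyone to use the common resource. Comparing with the state in which only $k$ players do so gives
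\[
k'f(k')\le p\bigl(kf(k)+2(k'-k)f(k')\bigr)\le p\,k'f(k)+\tfrac12k'f(k'),
\]
which proves the claim.

Start at $k=b$, and repeatedly replace $k$ by $\min\{n,\ k+\max\{1,\lfloor k/(4p)\rfloor\}\}$. Each replacement multiplies $f$ by at most $5p$. It also either reaches $n$ or multiplies $k$ by at least $1+1/(8p)$. Since $(1+1/(8p))^{8p}\ge2$, we reach $n=4b$ within $2\lceil8p\rceil\le18p$ replacements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
If $x_r\ge T/(Cm)$, then $SC(S^*)\ge y_rl_r(y_r)\ge T\,l_r(x_r)/(Cm)$. Otherwise choose $s$ with $y_s\ge T/m>Cx_r$, which is possible because strategies are non-empty. Then $SC(S^*)\ge(T/m)\,l_s(Cx_r)\ge T\,l_r(x_r)/(Cm)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
Put $c_r=l(x_r)$, $\Delta=\sum_r(l(x_r+w)-c_r)$ and $U=\{r:x_r>y_r\}$. By Eq.~\ref{eq:move}, every player has $\langle c,v_i\rangle\le\Delta$, and $\sum_iw_iv_i$ is positive on $U$. Lemma~\ref{lem:basic} gives $t_i\ge0$ with $\sum_it_i\le H_m$ and $\sum_it_iv_i\ge1$ on $U$. If $U$ is empty, take $t=0$.

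Outside $U$, the coordinates of $\sum_it_iv_i$ are at least $-H_m$. Therefore
\[
c(U)-H_m\,c(R\setminus U)\le\sum_it_i\langle c,v_i\rangle\le H_m\Delta\le\tfrac12c(R).
\]
It follows that $c(R)\le2(H_m+1)\,c(R\setminus U)\le4H_m\,c(R\setminus U)$. Lemma~\ref{lem:witness} with $C=1$ gives $T\,c(R\setminus U)\le m^2SC(S^*)$. Finally, $SC(S)\le T\,c(R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elastic}]
Put $d_0=d(2w)$. Since $d(z)=O(\sqrt z)$, there is a constant $\lambda$ with
\[
\lambda\ge2^{d_0(d_0+1)},\qquad \lambda\ge\exp\bigl(2w\,d(z)(d(z)+1)/z\bigr)\quad\text{for all }z>2w .
\]
Let $0\le x\le X$, $y>0$ and $z=x+\min\{w,y\}$. We claim that
\begin{equation}\label{eq:smooth}
y\,l(z)\le\lambda\,y\,l(y)+D^{-1/D}\,x\,l(x).
\end{equation}
We may assume that $l(z)>\lambda l(y)$, so that $t=y/z<1$. Write $d=d(z)\in[3,D]$. Integrating the bound on $l'/l$ gives $l(s)\ge(s/z)^dl(z)$ for $0<s\le z$. In particular $\lambda t^d<1$.

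If $z\le2w$, then $t<\lambda^{-1/d}\le1/2$, and so $x\ge z-y\ge z/2$. If $z>2w$, then $x\ge z/2$ and $z/x\le1+w/x\le e^{2w/z}$. In both cases $(z/x)^{d(d+1)}\le\lambda$, and hence
\[
x\,l(x)\ge(x/z)^{d+1}z\,l(z)\ge\lambda^{-1/d}z\,l(z).
\]
The function $t-\lambda t^{d+1}$ is largest at $t_0=(\lambda(d+1))^{-1/d}$, where its value is less than $t_0$. Thus
\[
y\,l(z)-\lambda y\,l(y)\le(t-\lambda t^{d+1})\,z\,l(z)\le(d+1)^{-1/d}x\,l(x)\le D^{-1/D}x\,l(x).
\]
The last step uses that $s^{-1/s}$ increases for $s\ge3$. This proves Eq.~\ref{eq:smooth}, which also holds for every positive multiple of $l$.

By Eq.~\ref{eq:sum}, $(1-D^{-1/D})\,SC(S)\le\lambda\,SC(S^*)$. The lemma follows from $1-D^{-1/D}\ge(\ln D)/(2D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Write $l=l_\epsilon$, $g(x)=xl(x)$, $\Phi(x)=\int_0^xl$ and $d(x)=3+(1+\epsilon)\ln^\epsilon(\max\{1,x\})$. Since $g'=(d-2)l$ and $d$ is non-decreasing, we have $g\le d\,\Phi$. Also $(g/d)'=(1+o(1))\,l$, so $\Phi\sim g/d$ at infinity. It follows that
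\[
g(x+w)-g(x)\le w\,d(x+w)\,l(x+w)=o(\Phi(x+w)).
\]
Hence there is $B=B(\epsilon,w)\ge0$ with $g(x+w)-g(x)\le\frac12\Phi(x+w)+B$ for all $x\ge0$.

By convexity of $\Phi$, all $x,y\ge0$ satisfy
\[
y\,l(x+w)\le g(x+w)-\Phi(x+w)+\Phi(y)\le g(x)-\tfrac12\Phi(x)+\Phi(y)+B .
\]
Substituting in Eq.~\ref{eq:sum} gives $\sum_r\Phi(x_r)\le2\sum_r\Phi(y_r)+2mB$. Therefore
\[
SC(S)\le2d(X)\Bigl(\sum_r\Phi(y_r)+mB\Bigr).
\]

Let $X$ be large. If $y\ge\sqrt X$, then $d(y)\ge2^{-\epsilon}d(X)$, and so $\Phi(y)\le2g(y)/d(y)\le2^{1+\epsilon}g(y)/d(X)$. If $y<\sqrt X$, then $\Phi(y)\le\sqrt X\,l(\sqrt X)\le\sqrt{X\,l(X)}$. Using $m\le\sqrt{l(X)}$, we obtain
\[
SC(S)\le2^{2+\epsilon}SC(S^*)+2(1+B)\,d(X)\sqrt X\,l(X).
\]
For large $X$ the last term is at most $X\,l(X)/2\le SC(S)/2$, which proves the lemma.
\end{proof}

\end{document}
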